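\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{var}}
\newcommand{\Hilb}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Dt}{D_1^{\mathrm{tot}}}
\newcommand{\Ht}{\mathcal{H}_1^{\mathrm{tot}}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\title{Chaos Expansions in Conditional Ranks.\\ Sharper Lower Bounds for Total Sobol' Indices.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated Poincar\'e chaos expansions give derivative-based lower bounds for total Sobol' indices, but they lose every interaction that is left out of the truncation. We improve these bounds by expanding the residual in two variables: the input under study, and the conditional rank of the residual. The gain is positive unless the residual is independent of that input. No better bound can be deduced from the retained coefficients and the joint law of the input, the residual and its partial derivative. Optimizing the truncated part gives a bound that also dominates the known comonotone bound, and that can exceed both earlier bounds by an arbitrary factor. For bounded models, the additional term can be estimated from one sample with derivatives at a dimension-free parametric rate. We prove that this rate cannot be reached without derivatives.
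\end{abstract}

\tableofcontents

\section{Introduction}

Numerical simulators often depend on many uncertain inputs, and global sensitivity analysis aims at finding those that matter. For independent inputs, the reference tools are the Sobol' indices \cite{Sobol}. Among them, the total index \cite{HS} measures the share of the output variance in which a given input takes part, alone or through interactions. It is hard to estimate from a single Monte Carlo sample when the dimension is large. This motivates the search for bounds that are cheaper to evaluate, particularly when the code also returns derivatives. Upper bounds of this kind come from Poincar\'e inequalities \cite{RBI}.

Lower bounds come from chaos expansions \cite{Sudret}. Roustant, Gamboa and Iooss \cite[Proposition 4]{RGI} expand the model $h$ on tensor products $e_\ell$ of eigenfunctions of Poincar\'e differential operators (PDO). The coefficients $c_\ell$ can then be written with $\partial_1h$. Any finite set $A$ of terms involving $X_1$ gives the bound $\Dt(h)\ge\sum_{\ell\in A}c_\ell^2$ for the unnormalized total index. Later works add sparse regression \cite{LRGIMS}, weighted operators \cite{HJR} and gradient-enhanced regression \cite{RLHS}. In all of them the bound is a truncated Parseval sum, which may need exponentially many terms to account for high-order interactions.

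A different bound has appeared in causal inference. Lei, Shi, Cao and Zhao \cite[Theorem 2.1]{LSCZ} bound the counterfactual heritability, which is a total index, by coupling the conditional laws of the output comonotonically (see also \cite{GZ}). Their bound, denoted here by $R(h)$, is tight when only these laws are known. It uses neither derivatives nor chaos coefficients, and it may be smaller or larger than the Parseval bound.

In this paper we improve on both. Let $r=h-\sum_{\ell\in A}c_\ell e_\ell$, and let $U_r$ be the rank of $r(X)$ in its conditional law given $X_1$. Let $(\lambda_k,e_{1,k})$ be the eigenpairs of the PDO of $X_1$, and $(\psi_m)$ a Hilbert basis of $L^2(0,1)$. The simplest form of our main result is
\begin{equation}\label{eq:intro}
\Dt(h)\ \ge\ \sum_{\ell\in A}c_\ell^2+\sum_{k\ge1,\,m\ge0}\frac1{\lambda_k^2}\,
\E\big[\partial_1r(X)\,e_{1,k}'(X_1)\,\psi_m(U_r)\big]^2 .
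\end{equation}
It needs no assumption beyond those of \cite{RGI}, and the new sum has two indices whatever the number of inputs. We also prove the following.
\begin{itemize}
\item The bound \eqref{eq:intro} is the best possible given $(c_\ell)_{\ell\in A}$ and the law of $(X_1,r(X),\partial_1r(X))$.
\item Optimizing the function subtracted from $h$ gives a bound that dominates \eqref{eq:intro} and $R(h)$, and whose equality cases are explicit. It can capture nearly all of $\Dt$ when both earlier bounds capture nearly nothing.
\item For bounded models, the new sum can be estimated from $n$ runs with derivatives at rate $n^{-1/2}$, without any bandwidth. Without derivatives, the worst-case error is at least of order $n^{-4/9}$.
\end{itemize}

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:ranks} introduces conditional ranks and the new bound for an arbitrary chaos. Section~\ref{sec:PDO} gives its derivative-based form, and Section~\ref{sec:opt} proves optimality. Estimation is studied in Section~\ref{sec:est}. Section~\ref{sec:examples} compares the bounds on analytical functions, and Section~\ref{sec:further} lists open questions.

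\section{Background on sensitivity analysis}\label{sec:background}

Let $X_1,\dots,X_d$ ($d\ge2$) be independent, with atomless laws $\mu_1,\dots,\mu_d$ on $\R$ and joint law $\mu$. We study the first input, and write $X=(X_1,Z)$ and $x=(t,z)$. Let $\Hilb=L^2(\mu)$, with norm $\|\cdot\|$. A bar denotes integration in the first variable: $\bar f(z)=\int f(t,z)\mu_1(dt)$. The total Sobol' index of $X_1$ is $\Dt(h)/\Var\,h(X)$, where
$$\Dt(h)=\|h\|^2-\|\bar h\|^2=\E\big[\Var_{\mu_1}h(\cdot,Z)\big].$$
This is the squared norm of the projection of $h$ onto $\Ht=\{f\in\Hilb:\bar f=0\}$.

For each $i$, let $(e_{i,k})_{k\ge0}$ be a Hilbert basis of $L^2(\mu_i)$ with $e_{i,0}=1$. The \emph{generalized chaos} is the basis $e_\ell=e_{1,\ell_1}\otimes\dots\otimes e_{d,\ell_d}$ of $\Hilb$, and $c_\ell=\langle h,e_\ell\rangle$. Throughout, $A$ is a finite, possibly empty, set of multi-indices with $\ell_1\ge1$, and $\G_A\subset\Ht$ is the span of $(e_\ell)_{\ell\in A}$.

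Whenever derivatives are involved, we make the following assumptions. The law $\mu_1$ has a continuous positive density $\rho$ on an interval $(a,b)$, possibly unbounded, and $w$ is a continuous positive weight on $(a,b)$. Let $H^1(\mu_1,w)$ be the space of locally absolutely continuous $q\in L^2(\mu_1)$ with $\int wq'^2d\mu_1<\infty$. We assume that $(e_{1,k})$ is a \emph{PDO basis}. This means that $e_{1,k}\in H^1(\mu_1,w)$ and
\begin{equation}\label{eq:weak}
\int w\,q'e_{1,k}'\,d\mu_1=\lambda_k\int q\,e_{1,k}\,d\mu_1\qquad\text{for all }q\in H^1(\mu_1,w),
\end{equation}
with $\lambda_0=0$ and $\lambda_k>0$ for $k\ge1$. Such a basis exists for $w=1$ when $(a,b)$ is bounded and $\ln\rho$ is continuous and piecewise $C^1$ on $[a,b]$, which is the setting of \cite{RGI}. Other cases are found in \cite{HJR,RLHS}.

Let $\W$ be the space of $f\in\Hilb$ having a version that is locally absolutely continuous in $t$ for every $z$, with $\int w(\partial_1f)^2d\mu<\infty$. We always work with such a version. No regularity in $z$ is required. The result to be improved is the following.

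\begin{prop}[Poincar\'e-based lower bounds, \cite{RGI,HJR}]
For $h\in\W$,
\begin{equation}\label{eq:RGI}
\Dt(h)\ \ge\ \sum_{\ell\in A}c_\ell^2,\qquad\text{with}\quad c_\ell=\frac1{\lambda_{\ell_1}}\langle w\,\partial_1h,\partial_1e_\ell\rangle .
\end{equation}
\end{prop}

The bound used in the applications of \cite{RGI} keeps the functions $e_{1,1}$ and $e_{1,1}e_{i,1}$, $2\le i\le d$. We denote this choice of $A$ by $A_0$.

We end with three classical facts. Let $\xi,\zeta$ be square integrable random variables with quantile functions $\xi^*,\zeta^*$.
\begin{itemize}
\item[(F1)] $\E[\xi\zeta]\le\int_0^1\xi^*\zeta^*$, with equality iff $(\xi,\zeta)$ has the law of $(\xi^*,\zeta^*)$ under the uniform measure on $(0,1)$. This follows from Hoeffding's covariance formula \cite{Lehmann}. In particular, $\int_0^1(\xi^*-\zeta^*)^2\le\E(\xi-\zeta)^2$.
\item[(F2)] If $F$ is the cdf of $\xi$, and $V$ is uniform on $(0,1)$ and independent of $\xi$, then $U=(1-V)F(\xi-)+VF(\xi)$ is uniform and $\xi=\xi^*(U)$ a.s.\ \cite{Rusch}.
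\item[(F3)] Two locally absolutely continuous functions have the same derivative almost everywhere on the set where they coincide.
\end{itemize}

\section{Generalized chaos and conditional ranks}\label{sec:ranks}

The Parseval bound can be written as $\|h\|^2-\min_{g\in\G_A}\|h-g\|^2$. It is valid because $\|\bar h\|\le\|h-g\|$ for all $g\in\Ht$. We are going to replace the norm of $h-g$ by a smaller seminorm with the same property. No derivative is needed in this section. Let $V$ be uniform on $(0,1)$ and independent of $X$; it only serves to break ties.

\begin{defi}[Conditional ranks]
For $f\in\Hilb$, let $Q_f(t,\cdot)$ be the quantile function of $f(t,Z)$, and let $U_f(t)$ be the uniform variable associated with $f(t,Z)$ by (F2). The \emph{conditional rank} of $f$ is $U_f=U_f(X_1)$. We set
$$N(f)^2=\int_0^1\bar Q_f(u)^2du,\qquad R(f)=\int_0^1\Var_{\mu_1}Q_f(\cdot,u)\,du .$$
We call $f$ \emph{comonotone} if $f(t,z)=\varphi(t,s(z))$ a.e., where $s$ takes values in a real interval on which every $\varphi(t,\cdot)$ is nondecreasing.
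\end{defi}

By (F2), $U_f$ is uniform and independent of $X_1$, and $f(X)=Q_f(X_1,U_f)$. Hence $R(f)=\|f\|^2-N(f)^2$.

The next proposition is essentially known. The inequality $R\le\Dt$ is the bound of \cite{LSCZ}, and item 1 is a dual form of the projection onto independent variables used in fair regression \cite{LLR,Chzhen}. We give a proof in the form that we need.

\begin{prop}[The rank seminorm]\label{prop:N}
Let $f\in\Hilb$.
\begin{enumerate}
\item $N(f)=\max\E[f(X)\xi]$, where $\xi$ ranges over the functions of $(X,V)$ that are independent of $X_1$ and satisfy $\E\xi^2\le1$. Thus $N$ is a seminorm and $\|\bar f\|\le N(f)\le\|f\|$.
\item $N(f)=\|f\|$ iff $f(X)$ is independent of $X_1$.
\item $N(f)=\|\bar f\|$ iff $f$ is comonotone.
\end{enumerate}
\end{prop}

\begin{proof}
If $\xi$ is independent of $X_1$, then (F1), applied conditionally on $X_1$, gives
\begin{equation}\label{eq:dual}
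\E[f(X)\xi]\le\int_0^1\bar Q_f\,\xi^*\le N(f)\,(\E\xi^2)^{1/2}.
\end{equation}
For $\xi=\bar Q_f(U_f)$ we have $\E[f(X)\xi]=\E\xi^2=N(f)^2$. This proves the formula. The set of admissible $\xi$ is symmetric, so $N$ is a seminorm, bounded by $\|\cdot\|$. Taking $\xi=\bar f(Z)$ in \eqref{eq:dual} gives $\|\bar f\|\le N(f)$.

Item 2 holds because $R(f)=0$ iff $Q_f(t,\cdot)$ is the same for almost all $t$.

Assume that $N(f)=\|\bar f\|$, and take $\xi=\bar f(Z)$. Both inequalities in \eqref{eq:dual} are then equalities. The second gives $\xi^*=\bar Q_f$ a.e. The first shows that, for a.e.\ $t$, the pair $(f(t,Z),\xi)$ has the law of $(Q_f(t,\cdot),\bar Q_f)$. If $\bar Q_f(u)=\bar Q_f(u')$, then $Q_f(t,u)=Q_f(t,u')$ for a.e.\ $t$, by monotonicity. Using rational $u,u'$, we see that for a.e.\ $t$ the function $Q_f(t,\cdot)$ is constant on every open interval where $\bar Q_f$ is constant. Put $\pi(y)=\frac12(\Prob(\xi<y)+\Prob(\xi\le y))$. Then $\pi(\bar Q_f(u))$ is the midpoint of the level set of $\bar Q_f$ containing $u$, so $Q_f(t,u)=Q_f(t,\pi(\bar Q_f(u)))$ a.e. Therefore $f(t,z)=Q_f(t,\pi(\bar f(z)))$ a.e., and $f$ is comonotone.

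Conversely, let $f(t,z)=\varphi(t,s(z))$ be comonotone, and let $s^*$ be the quantile function of $s(Z)$. Then $Q_f(t,u)=\varphi(t,s^*(u))$ a.e. Hence $\bar Q_f=\bar\varphi\circ s^*$ has the law of $\bar f(Z)$.
\end{proof}

\begin{prop}[Rank-based lower bounds]\label{prop:B}
Let $\G$ be a finite-dimensional subspace of $\Ht$, with orthogonal projection $\Pi$. For $h\in\Hilb$, set $r=h-\Pi h$ and
$$B_\G(h)=\|h\|^2-\min_{g\in\G}N(h-g)^2 .$$
The minimum is attained at some $g$ with $\|g\|\le C_\G\|h\|$, where $C_\G$ does not depend on $h$. We have
\begin{equation}\label{eq:B}
\Dt(h)\ \ge\ B_\G(h)\ \ge\ \max\big\{\|\Pi h\|^2+R(r),\ R(h)\big\}.
\end{equation}
Furthermore:
\begin{enumerate}
\item $B_\G(h)=\Dt(h)$ iff $h$ is the sum of an element of $\G$ and a comonotone function.
\item $B_\G(h)=\|\Pi h\|^2$ iff $R(r)=0$ iff $r(X)$ is independent of $X_1$.
\item If $h(t,Z)$ has no atom for a.e.\ $t$, then $B_\G(h)=R(h)$ iff $\bar Q_h(U_h)$ is orthogonal to $g(X)$ for all $g\in\G$.
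\end{enumerate}
\end{prop}

For comparison, the Parseval bound is exact only when $h$ is the sum of an element of $\G$ and a function of $z$ alone.

\begin{proof}
We may minimize over a fixed complement in $\G$ of the kernel of $N$. There, $N$ is a norm, equivalent to $\|\cdot\|$. As $N(h-g)\le N(h)$ implies $N(g)\le2\|h\|$, the first claim follows by compactness.

For $g\in\G$ we have $\overline{h-g}=\bar h$. So Proposition~\ref{prop:N} gives $N(h-g)\ge\|\bar h\|$, with equality iff $h-g$ is comonotone. This proves the first inequality in \eqref{eq:B}, and item 1. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
\|h\|^2-N(h-g)^2=\|\Pi h\|^2-\|\Pi h-g\|^2+R(h-g).
\end{equation}
The choices $g=\Pi h$ and $g=0$ give the second inequality.

If $B_\G(h)=\|\Pi h\|^2$, then $R(r)=0$, which means that $r(X)$ is independent of $X_1$. Conversely, this independence allows us to take $\xi=r(X)$ in \eqref{eq:dual}. We get $\|r\|^2=\langle h-g,r\rangle\le N(h-g)\|r\|$ for all $g\in\G$, so $B_\G(h)\le\|h\|^2-\|r\|^2=\|\Pi h\|^2$. This is item 2.

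For item 3, note that $B_\G(h)=R(h)$ iff $g=0$ is a minimizer. Put $\xi_0=\bar Q_h(U_h)$. If $\xi_0$ is orthogonal to $\G$, then \eqref{eq:dual} gives $N(h)^2=\E[(h-g)(X)\xi_0]\le N(h-g)N(h)$, so $0$ is a minimizer. Conversely, assume that it is one. Fix $g\in\G$, and put $h_\varepsilon=h-\varepsilon g$ and $\xi_\varepsilon=\bar Q_{h_\varepsilon}(U_{h_\varepsilon})$ for $\varepsilon\in\R$. By \eqref{eq:dual},
$$N(h)^2\ge2\E[h(X)\xi_\varepsilon]-\E\xi_\varepsilon^2=N(h_\varepsilon)^2+2\varepsilon\,\E[g(X)\xi_\varepsilon].$$
Thus $\varepsilon\,\E[g(X)\xi_\varepsilon]\le0$ for both signs of $\varepsilon$, and it suffices to show that $\xi_\varepsilon\to\xi_0$ in $L^2$ as $\varepsilon\to0$. By (F1), $\bar Q_{h_\varepsilon}\to\bar Q_h$ in $L^2(0,1)$. For a.e.\ $t$, the cdf of $h_\varepsilon(t,Z)$ converges uniformly, since its limit is continuous. Hence $U_{h_\varepsilon}\to U_h$ a.s. All these variables are uniform, so approximating $\bar Q_h$ by bounded continuous functions gives the required convergence.
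\end{proof}

\paragraph{Link to other works.}
The subspace $\G$ is arbitrary. So Proposition~\ref{prop:B} improves every finite Parseval bound, including those built on polynomial chaos, on weighted PDO \cite{HJR,RLHS}, and on Fisher scores \cite[Section 5]{RGI}.

The bound of \cite{LSCZ} may also be conditioned on covariates, here a group $X_J$ with $J\subset\{2,\dots,d\}$. This version is improved in the same way. Let $N_J(f)^2$ be the average over $x_J$ of $N(f(\cdot,x_J,\cdot))^2$. The conditional bound of \cite{LSCZ} is $R_J(h)=\|h\|^2-N_J(h)^2$. By Proposition~\ref{prop:N} and Minkowski's inequality, $N_J$ is a seminorm with $\|\bar f\|\le N_J(f)\le\|f\|$. Nothing else was used to prove \eqref{eq:B}, which therefore holds with $N_J,R_J$ in place of $N,R$.

\section{Poincar\'e expansions in conditional ranks}\label{sec:PDO}

We now express the new bounds with derivatives. The rank $U_f(t)$ depends on $t$, possibly in a discontinuous way, so \eqref{eq:weak} cannot be applied with $z$ fixed as in \cite{RGI}. We apply it to the quantiles instead. Their derivative is known in simulation under density assumptions \cite{Hong}, and in rearrangement theory \cite{MR}. The following version allows arbitrary conditional laws.

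\begin{prop}[Derivative of the quantiles]\label{prop:der}
Let $f\in\W$ and $\psi\in L^2(0,1)$. Then $q(t)=\int_0^1Q_f(t,u)\psi(u)du$ belongs to $H^1(\mu_1,w)$, and
$$q'(t)=\E\big[\partial_1f(t,Z)\,\psi(U_f(t))\big]\qquad\text{for a.e. }t.$$
\end{prop}

\begin{proof}
Write $Y_t=f(t,Z)$, $\dot Y_t=\partial_1f(t,Z)$, $Q_t=Q_f(t,\cdot)$ and $U_t=U_f(t)$. Since $w\rho$ is locally bounded below, $t\mapsto\E\dot Y_t^2$ is locally integrable. So $t\mapsto Y_t$ is a locally absolutely continuous curve in $L^2$, with derivative $\dot Y_t$ for a.e.\ $t$. By (F1), $t\mapsto Q_t$ is locally absolutely continuous in the Hilbert space $L^2(0,1)$. It is therefore differentiable a.e., and is the integral of its derivative $\dot Q_t$. In particular, $q$ is locally absolutely continuous and $q'(t)=\E[\dot Q_t(U_t)\psi(U_t)]$ a.e.

Let $Z'$ be an independent copy of $Z$. By (F3) and Fubini's theorem, for a.e.\ $t$,
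\begin{equation}\label{eq:ties}
\Prob\big(f(t,Z)=f(t,Z'),\ \partial_1f(t,Z)\ne\partial_1f(t,Z')\big)=0 .
\end{equation}
Fix $t$ with all the above properties, and put $\Delta=\dot Y_t-\dot Q_t(U_t)$. We must show that $\E[\Delta\psi(U_t)]=0$.

Let $\phi$ be smooth with $\phi'$ compactly supported. Differentiating the identity $\E\phi(Y_s)=\int_0^1\phi(Q_s)$ at $s=t$ gives $\E[\phi'(Y_t)\Delta]=0$. Hence $\E[\Delta\,|\,Y_t]=0$.

Let $y$ be an atom of $Y_t$. By \eqref{eq:ties}, $\dot Y_t$ is a.s.\ constant on the event $\{Y_t=y\}$. On this event, $U_t$ lies a.s.\ in the interval $\{Q_t=y\}$. On that interval, $(Q_s-Q_t)/(s-t)$ is nondecreasing for $s>t$ and nonincreasing for $s<t$, so its limit $\dot Q_t$ is a.e.\ constant there. Thus $\Delta$ is a.s.\ constant on $\{Y_t=y\}$. This constant is $0$, because $\E[\Delta\,|\,Y_t]=0$.

When $Y_t$ is not one of the countably many atoms, $U_t$ is a function of $Y_t$. Using $\E[\Delta\,|\,Y_t]=0$ once more, we get $\E[\Delta\psi(U_t)]=0$. Finally, $q(t)^2\le\E Y_t^2\int\psi^2$ and $q'(t)^2\le\E\dot Y_t^2\int\psi^2$, so $q\in H^1(\mu_1,w)$.
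\end{proof}

Fix a Hilbert basis $(\psi_m)_{m\ge0}$ of $L^2(0,1)$ with $\psi_0=1$. Here is the main result.

\begin{prop}[Poincar\'e-based lower bounds with ranks]\label{prop:main}
For all $f\in\W$,
\begin{align}
R(f)&=\sum_{k\ge1,\,m\ge0}\E\big[f(X)\,e_{1,k}(X_1)\,\psi_m(U_f)\big]^2\label{eq:R1}\\
&=\sum_{k\ge1,\,m\ge0}\frac1{\lambda_k^2}\,\E\big[w(X_1)\,\partial_1f(X)\,e_{1,k}'(X_1)\,\psi_m(U_f)\big]^2.\label{eq:R2}
\end{align}
For all $h\in\W$ and $\theta\in\R^A$, with $f=h-\sum_{\ell\in A}\theta_\ell e_\ell$, we have
\begin{equation}\label{eq:main}
\begin{split}
\Dt(h)\ \ge\ &\sum_{\ell\in A}\big(c_\ell^2-(c_\ell-\theta_\ell)^2\big)\\
&+\sum_{k\ge1,\,m\ge0}\frac1{\lambda_k^2}\,\E\big[w(X_1)\,\partial_1f(X)\,e_{1,k}'(X_1)\,\psi_m(U_f)\big]^2,
\end{split}
\end{equation}
with equality iff $f$ is comonotone. The right-hand side is concave in $\theta$, and its maximum is $B_{\G_A}(h)$. For $\theta=(c_\ell)_{\ell\in A}$, it is strictly larger than the bound \eqref{eq:RGI}, unless $f(X)$ is independent of $X_1$.
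\end{prop}

\begin{proof}
The functions $e_{1,k}\otimes\psi_m$ form a Hilbert basis of $L^2(\mu_1\otimes du)$, and $Q_f-\bar Q_f$ is the projection of $Q_f$ onto those with $k\ge1$. So $R(f)$ is the sum of the corresponding squared coefficients. Since $f(X)=Q_f(X_1,U_f)$, this is \eqref{eq:R1}. Let $q_m(t)=\int_0^1Q_f(t,u)\psi_m(u)du$. By Proposition~\ref{prop:der} and \eqref{eq:weak}, the coefficient of index $(k,m)$ equals
\begin{align*}
\int q_me_{1,k}\,d\mu_1&=\frac1{\lambda_k}\int w\,q_m'e_{1,k}'\,d\mu_1\\
&=\frac1{\lambda_k}\E\big[w(X_1)\partial_1f(X)e_{1,k}'(X_1)\psi_m(U_f)\big],
\end{align*}
which gives \eqref{eq:R2}. By \eqref{eq:pyth}, the right-hand side of \eqref{eq:main} is $\|h\|^2-N(f)^2$. Since $\bar f=\bar h$, the remaining claims follow from Proposition~\ref{prop:N} and the definition of $B_{\G_A}$.
\end{proof}

Inequality \eqref{eq:intro} is the case $w=1$, $\theta=(c_\ell)_{\ell\in A}$. Any truncation of the double sum is again a lower bound. In \eqref{eq:intro}, the terms with $m=0$ restore the part of the main effect of $X_1$ missed by $A$. The terms with $m\ge1$ collect contributions from interactions of all orders.

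\section{Optimality of the lower bound}\label{sec:opt}

Formula \eqref{eq:R2} uses only the conditional mean of the derivative given $X_1$ and the rank. One could hope to gain more from its other features, for instance from the derivative-based measure $\E[(\partial_1r)^2]$. The tightness result of \cite{LSCZ} does not exclude this, because comonotone rearrangement changes the law of the derivative in general. We show that no such gain is possible.

\begin{prop}[Optimality]\label{prop:opt}
Let $h\in\W$, $g=\sum_{\ell\in A}c_\ell e_\ell$ and $r=h-g$. Let $\mathcal M$ be the set of $\tilde h\in\W$ such that $\langle\tilde h,e_\ell\rangle=c_\ell$ for all $\ell\in A$ and such that, with $\tilde r=\tilde h-g$,
\begin{equation}\label{eq:law}
\big(X_1,\tilde r(X),\partial_1\tilde r(X)\big)\ \text{ has the same law as }\ \big(X_1,r(X),\partial_1r(X)\big).
\end{equation}
Then
$$\inf_{\tilde h\in\mathcal M}\Dt(\tilde h)=\sum_{\ell\in A}c_\ell^2+R(r).$$
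\end{prop}

\begin{proof}
For $\tilde h\in\mathcal M$ we have $R(\tilde r)=R(r)$, so \eqref{eq:B} gives the inequality $\ge$. For the converse, we sort a large number of independent copies of the curve $r(\cdot,Z)$. Sorting is a standard way to uncross curves \cite{CFG}. The point here is that it preserves the joint law of the value and the slope exactly.

\emph{Step 1: a uniform variable that the retained chaos does not see.} Let $p_1,\dots,p_K$ be the non-constant functions among $e_{2,\ell_2}\otimes\dots\otimes e_{d,\ell_d}$, $\ell\in A$. They are centered. Lyapunov's theorem \cite[Theorem 5.5]{Rudin} states that a finite atomless measure with values in $\R^{K+1}$ has a convex range. So every Borel subset of $\R^{d-1}$ can be cut into two parts on which the measure
$$C\mapsto\E\big[\one_{Z\in C}\,(1,p_1(Z),\dots,p_K(Z))\big]$$
takes the same value. Starting from $\R^{d-1}$ and iterating, we get nested partitions. Each cell of the $j$-th partition has probability $2^{-j}$, and every $p_i$ has integral zero on it. Let $S(z)$ be the number whose binary digits record the successive cells of $z$. Then $S(Z)$ is uniform and, by martingale convergence, $\E[p_i(Z)\,|\,S(Z)]=0$ for all $i$.

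\emph{Step 2: sorting.} Fix $n\ge1$. Every Borel probability on a Euclidean space is an image of the uniform law. Hence there are Borel functions $Z^1,\dots,Z^n,I$ of $S(z)$ that are independent under the law of $Z$, with each $Z^i$ distributed as $Z$ and $I$ uniform on $\{1,\dots,n\}$. Put $\gamma_i(t)=r(t,Z^i)$. Let $\gamma_{(1)}(t)\le\dots\le\gamma_{(n)}(t)$ be the sorted values, and define
$$\tilde r(t,z)=\gamma_{(I)}(t).$$
Order statistics are Lipschitz functions of the sample, so the $\gamma_{(i)}$ are locally absolutely continuous. By (F3), for a.e.\ $t$, the equality $\gamma_{(i)}(t)=\gamma_j(t)$ implies $\gamma_{(i)}'(t)=\gamma_j'(t)$. For such $t$, the pairs $(\gamma_{(i)}(t),\gamma_{(i)}'(t))$ are a permutation of the pairs $(\gamma_i(t),\gamma_i'(t))$. Averaging over $I$, we obtain for every bounded Borel $\phi$
\begin{align*}
\E\,\phi\big(X_1,\tilde r(X),\partial_1\tilde r(X)\big)&=\frac1n\sum_{i=1}^n\E\,\phi\big(X_1,\gamma_i(X_1),\gamma_i'(X_1)\big)\\
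&=\E\,\phi\big(X_1,r(X),\partial_1r(X)\big).
\end{align*}
This is \eqref{eq:law}, and it implies that $\tilde r\in\W$.

\emph{Step 3: the coefficients.} Let $\ell\in A$. If $e_\ell$ depends on $t$ only, then $\langle\tilde r,e_\ell\rangle=\langle r,e_\ell\rangle=0$ by \eqref{eq:law}. Otherwise $e_\ell=e_{1,\ell_1}\otimes p_i$ for some $i$. Then $\langle\tilde r,e_\ell\rangle=0$ by Step 1, since $\tilde r$ is a function of $(t,S(z))$. Hence $\tilde h=g+\tilde r$ belongs to $\mathcal M$, and $\Dt(\tilde h)=\sum_{\ell\in A}c_\ell^2+\Dt(\tilde r)$.

\emph{Step 4: the limit.} Let $Q_n(t,u)=\gamma_{(\lceil nu\rceil)}(t)$ be the empirical quantile function. Averaging over $I$ gives
$$\Dt(\tilde r)=\E\int_0^1\Var_{\mu_1}Q_n(\cdot,u)\,du .$$
To compute the limit, we may realize all the $Q_n$ with a single i.i.d.\ sequence $(Z^i)_{i\ge1}$. For each $t$, almost surely, $Q_n(t,u)\to Q_r(t,u)$ at every continuity point $u$ of $Q_r(t,\cdot)$. So $Q_n\to Q_r$ a.e.\ for $\Prob\otimes\mu_1\otimes du$. In the $L^2$ space of this measure, $Q_n$ and $Q_r$ all have norm $\|r\|$. By the Riesz--Scheff\'e lemma, the convergence holds in $L^2$. Therefore $\Dt(\tilde r)\to R(r)$.
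\end{proof}

\begin{rem}
The models $\tilde h$ built above are irregular in $z$, but they are limits of finite chaos sums. Indeed, $\W$ is a Hilbert space for the product $\langle f,f'\rangle+\langle w\partial_1f,\partial_1f'\rangle$. By \eqref{eq:weak}, the product of $f$ with $e_\ell$ is $(1+\lambda_{\ell_1})\langle f,e_\ell\rangle$, so $(e_\ell)$ is an orthogonal basis of $\W$. The truncations of $\tilde h$ to finite sets containing $A$ keep the coefficients $c_\ell$, $\ell\in A$, do not increase $\Dt$, and satisfy \eqref{eq:law} in the limit.
\end{rem}

\section{Estimation from a single sample}\label{sec:est}

The ranks depend on unknown conditional laws, so one may expect a nonparametric rate. In regression, derivative data are known to improve rates \cite{HY}. We show that they give the parametric rate for $R(f)$, with no assumption on conditional densities.

Let $F_1$ be the cdf of $\mu_1$. We use the kernel
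$$\kappa(t,s)=\frac{F_1(s)-\one_{s>t}}{\rho(s)},$$
which appears in the derivative-based expansions of \cite{Lamboni}. Integrating $q(t)-q(s)=\int_s^tq'$ with respect to $\mu_1(ds)$ gives, by Fubini's theorem,
\begin{equation}\label{eq:kernel}
q(t)=\int\big(q(s)+\kappa(t,s)q'(s)\big)\mu_1(ds),
\end{equation}
whenever $q$ is locally absolutely continuous and both terms are integrable.

Let $f\in\W$ take values in an interval of length $M$. As $R$ is invariant under addition of a constant, we take this interval to be $[0,M]$. We observe $n$ independent copies $(T_i,Y_i,\dot Y_i)$ of $(X_1,f(X),\partial_1f(X))$. Set
$$\hat\Phi(t,y)=\frac1n\sum_{i=1}^n\big(y-Y_i-\kappa(t,T_i)\dot Y_i\big)\one_{Y_i\le y}.$$
Let $\hat Q(t,u)$ be the smallest maximizer of $y\mapsto uy-\hat\Phi(t,y)$ on the grid $\{0,M/n,\dots,M\}$, and define
$$\hat R(f)=\int_0^1\Var_{\mu_1}\hat Q(\cdot,u)\,du .$$

\begin{prop}[Parametric rate with derivatives]\label{prop:est}
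Let
$$\tau=\int\big(\E[\kappa(t,X_1)^2\,\partial_1f(X)^2]\big)^{1/2}\mu_1(dt).$$
Then, for all $n$ and $d$,
$$\Big(\E\big(\hat R(f)-R(f)\big)^2\Big)^{1/2}\le\frac{4M(M+4\tau)}{\sqrt n}.$$
Moreover, $\tau^2\le\int F_1(1-F_1)\rho^{-2}(\partial_1f)^2d\mu$, which is finite in the setting of \cite{RGI}.
\end{prop}

\begin{proof}
The last claim follows from Jensen's inequality and from the identity $\int\kappa(t,s)^2\mu_1(dt)=F_1(s)(1-F_1(s))/\rho(s)^2$. For the first, we may assume $\tau<\infty$. Then $\tau(t)^2=\E[\kappa(t,X_1)^2\partial_1f(X)^2]$ is finite for a.e.\ $t$. Fix such a $t$, and write $Q=Q_f$.

Apply \eqref{eq:kernel} to $q(s)=(y-f(s,z))_+$, whose derivative is $-\partial_1f\,\one_{f\le y}$ a.e.\ by (F3), and integrate in $z$. This gives
$$\E\hat\Phi(t,y)=\Phi(t,y):=\E(y-f(t,Z))_+=\int_0^1(y-Q(t,v))_+dv .$$

We bound the maximum of $|\hat\Phi-\Phi|$ over the grid in two parts. Let $F$ and $\hat F$ be the cdf and the empirical cdf of the $Y_i$. The part without derivatives deviates from its mean by at most $\int_0^M|\hat F-F|$, which has $L^2$ norm at most $M/(2\sqrt n)$. For the other part, put $\zeta_i=\kappa(t,T_i)\dot Y_i$, and let $\epsilon_i$ be independent random signs. By symmetrization, its maximal deviation has mean square at most
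$$\frac4{n^2}\,\E\max_y\Big(\sum_{i=1}^n\epsilon_i\zeta_i\one_{Y_i\le y}\Big)^2\le\frac{16\,\tau(t)^2}n .$$
The last step is Doob's inequality, applied given the data to the partial sums taken in increasing order of the $Y_i$.

Next, for $u\in[0,1]$,
$$\Lambda(t,u):=\max_{0\le y\le M}\big(uy-\Phi(t,y)\big)=\int_0^uQ(t,v)dv .$$
Indeed, $\Phi(t,y)\ge\int_0^u(y-Q(t,v))dv$, with equality at $y=Q(t,u)$ if $0<u<1$; the endpoints follow by continuity. Let $\hat\Lambda(t,u)$ be the maximum of $uy-\hat\Phi(t,y)$ over the grid. It is convex and piecewise affine in $u$, with slope $\hat Q(t,u)$. Put $\eta(t)=\sup_u|\hat\Lambda(t,u)-\Lambda(t,u)|$. Since $y\mapsto uy-\Phi(t,y)$ is $1$-Lipschitz, the restriction to the grid costs at most $M/(2n)$. Therefore
\begin{equation}\label{eq:eta}
\big(\E\,\eta(t)^2\big)^{1/2}\le\frac{M+4\tau(t)}{\sqrt n}.
\end{equation}
Note also that the integral of $\hat Q(t,\cdot)-Q(t,\cdot)$ over any interval is at most $2\eta(t)$ in absolute value.

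Finally, with $H=\hat Q+Q$,
$$\hat R(f)-R(f)=\iint(\hat Q-Q)(H-\bar H)\,du\,d\mu_1 .$$
Both $H(t,\cdot)$ and $\bar H$ are nondecreasing with values in $[0,2M]$. In the identity $H-\bar H=\int_0^{2M}(\one_{H>c}-\one_{\bar H>c})dc$, each integrand is thus, as a function of $u$, plus or minus the indicator of an interval. It follows that
\begin{equation}\label{eq:det}
|\hat R(f)-R(f)|\le4M\int\eta\,d\mu_1 .
\end{equation}
We conclude by \eqref{eq:eta} and Minkowski's inequality.
\end{proof}

The rate is preserved when the coefficients are unknown and the bound is optimized.

\begin{cor}[Estimation of the optimized bound]
Assume that $w=1$, that $\inf\rho>0$, and that the $e_\ell$, $\ell\in A$, are bounded. Let $h\in\W$ satisfy $|h|\le C_0$ and $\|\partial_1h\|\le C_0$. From $n$ independent copies of $(X,h(X),\partial_1h(X))$, one can estimate $B_{\G_A}(h)$ with root mean square error at most $C/\sqrt n$. The constant $C$ depends only on $C_0$, $\mu$ and $(e_\ell)_{\ell\in A}$.
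\end{cor}

\begin{proof}
By Proposition~\ref{prop:B} and \eqref{eq:pyth}, $B_{\G_A}(h)$ is the supremum of $2\langle h,g\rangle-\|g\|^2+R(h-g)$ over a countable dense subset of the ball of $\G_A$ of radius $C_{\G_A}C_0$. Choose $M$ such that $C_0+|g|\le M/2$ on this ball, and put $f=h-g+M/2$. In the supremum, replace $\langle h,g\rangle$ by its empirical version and $R(h-g)$ by $\hat R(f)$. The first error is linear in $g$, so its supremum is $O(n^{-1/2})$ in $L^2$. By \eqref{eq:det}, it remains to prove the same for $\sup_{g,y}|\hat\Phi(t,y)-\Phi(t,y)|$, uniformly in $t$.

We use the maximal inequality for Vapnik--Chervonenkis classes \cite[Theorems 2.6.4 and 2.14.1]{VW}. Consider $n$ independent copies of $(\zeta,W)\in\R\times\R^p$. The largest deviation between the empirical and true means of $\zeta\one_{W\in E}$, over all closed half-spaces $E$, has $L^2$ norm at most $c\,(p\,\E\zeta^2/n)^{1/2}$, with $c$ universal. Here, take $W=(h,(e_\ell)_{\ell\in A})(X)$, so that $\{f\le y\}$ is the preimage of a half-space. The summand of $\hat\Phi$ is a linear combination, with bounded coefficients, of the variables $\zeta\one_{f\le y}$, where $\zeta$ is one of $1$, $h$, $e_\ell$, $\kappa(t,\cdot)\partial_1h$, $\kappa(t,\cdot)\partial_1e_\ell$. As $\kappa$ is bounded, the result follows.
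\end{proof}

The expressions \eqref{eq:R1} and \eqref{eq:R2} are equal, but derivative data are necessary for the rate $n^{-1/2}$. The proof uses the classical method of random signs \cite{IS}.

\begin{prop}[No parametric rate without derivatives]
Let $\mu$ be uniform on $(0,1)^d$ and $w=1$. Let $\mathcal F$ be the set of $f\in\W$ with $0\le f\le1$ and $\|\partial_1f\|\le1$. Every estimator $\tilde R$ based on $n$ independent copies of $(X,f(X))$ satisfies
$$\sup_{f\in\mathcal F}\Big(\E\big(\tilde R-R(f)\big)^2\Big)^{1/2}\ge2^{-11}\,n^{-4/9}.$$
\end{prop}

On the same class $\tau\le1/2$, so Proposition~\ref{prop:est} gives an error of at most $12/\sqrt n$.

\begin{proof}
Let $K=\lceil n^{2/9}\rceil$ and $\delta=1/(2K^2)$. For $\sigma\in\{-1,1\}^K$ or $\sigma=0$, put $\beta_\sigma(t)=\frac14\sigma_{\lceil Kt\rceil}\sin(2\pi Kt)$. Let $q_\sigma(t,u)$ be the projection onto $[0,1]$ of
$$\frac12+\frac{u-1/2}{\delta}+\beta_\sigma(t).$$
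Consider $f(x)=q_\sigma(x_1,v(x_2))$, where $v$ preserves the uniform law. For each $t$, the set of $u$ with $0<q_\sigma(t,u)<1$ has length $\delta$. So $\|\partial_1f\|^2\le\delta\pi^2K^2/8<1$, and $f\in\mathcal F$. Also $Q_f=q_\sigma$. If $\sigma=0$, then $R(f)=0$. Otherwise $R(f)\ge\delta/64$, since the projection is inactive for $|u-\frac12|\le\delta/4$ and $\beta_\sigma$ has variance $1/32$.

Let $P_\sigma$ be the law of $(X_1,q_\sigma(X_1,V))$. Given $X_1=t$, the second coordinate has density $\delta$ on $(0,1)$, and masses $\frac{1-\delta}2\mp\delta\beta_\sigma(t)$ at $0$ and $1$. Hence
$$\int\frac{dP_\sigma}{dP_0}\frac{dP_{\sigma'}}{dP_0}\,dP_0=1+\frac{4\delta^2}{1-\delta}\int_0^1\beta_\sigma\beta_{\sigma'}=1+\alpha\sum_{j=1}^K\sigma_j\sigma_j',$$
where $\alpha=\delta^2/(8K(1-\delta))\le1/(16K^5)$. Let $P$ be the average of the $P_\sigma^{\otimes n}$ over $\sigma\in\{-1,1\}^K$. Then
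$$1+\chi^2(P,P_0^{\otimes n})\le\cosh(n\alpha)^K\le e^{Kn^2\alpha^2/2}\le e^{1/512}.$$
So the total variation distance between $P$ and $P_0^{\otimes n}$ is less than $1/4$.

The estimator also sees the other inputs. To deal with this, let $L=4n^2$, and let $v(x_2)$ be the fractional part of $Lx_2+\omega_{\lceil Lx_2\rceil}$, where $\omega_1,\dots,\omega_L$ are independent and uniform. With probability at least $7/8$, the $n$ observed values of $\lceil LX_2\rceil$ are distinct. Given such inputs, the $n$ values of $v(X_2)$ are independent and uniform. The laws of the full sample under the two priors, $\sigma=0$ and $\sigma$ uniform on $\{-1,1\}^K$, are therefore at distance at most $\frac18+\frac14+\frac18=\frac12$.

Consequently, the test that compares $\tilde R$ with $\delta/128$ errs with probability at least $1/4$ under one of the priors. For some $f\in\mathcal F$, the root mean square error is then at least $\delta/256$. Finally, $K\le2n^{2/9}$ gives $\delta\ge n^{-4/9}/8$.
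\end{proof}

\section{Examples on analytical functions}\label{sec:examples}

In this section $w=1$. The first example separates the new bound from both earlier ones. The next two show how few terms of the rank expansion can replace exponentially many chaos terms.

\subsection{A function with a threshold}

\begin{example}
Let $X_1$ be uniform on $(-\frac12,\frac12)$ and $X_2$ standard normal. For $0<p<\frac12$, let $h(x)=\mathrm{sgn}(x_1-\frac12+p)\,x_2$, and put $s=\frac2\pi\sin(\pi p)$. With the PDO bases,
$$\Dt(h)=1-(1-2p)^2,\qquad B_{\G_{A_0}}(h)\ge1-(1-s)^2,$$
whereas $\sum_{\ell\in A_0}c_\ell^2=2s^2$ and $R(h)=0$.
\end{example}

For $p=0.05$ the true value is $0.19$. The bound of \cite{LSCZ} is $0$, and the bound of \cite{RGI} is below $0.02$. With the same two basis functions, the new bound exceeds $0.189$. As $p\to0$, its ratio to $\Dt(h)$ tends to $1$, while the ratio of the better earlier bound tends to $0$. All four quantities are continuous on $\Hilb$, so smoothing the jump gives smooth models with the same behavior.

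To check these values, note that $e_{1,1}(t)=\sqrt2\sin(\pi t)$ and $e_{2,1}(x_2)=x_2$. For any $f=\alpha(x_1)x_2$, the function $Q_f(t,\cdot)$ is $|\alpha(t)|$ times the normal quantile function. Hence $N(f)=\int|\alpha|d\mu_1$, while $\|\bar f\|=|\int\alpha\,d\mu_1|$. For $h$, we have $|\alpha|=1$, $\int\alpha\,d\mu_1=2p-1$ and $\int\alpha(t)\sin(\pi t)dt=s$. This gives $\Dt(h)$, $R(h)$ and the Parseval bound. For $g=x_2\sin(\pi x_1)\in\G_{A_0}$,
$$N(h-g)=\int|\alpha(t)-\sin(\pi t)|dt=\int\big(1-\alpha(t)\sin(\pi t)\big)dt=1-s .$$

\subsection{A separable function}

\begin{example}
Let $\mu$ be uniform on $(-\frac12,\frac12)^d$, and let $h=\prod_i(1+h_i(x_i))$ be the g-Sobol' function, with $h_i(x_i)=(4|x_i|-1)/(1+a_i)$ and $a_i\ge0$. For $A=\emptyset$, \eqref{eq:main} is an equality. The terms with $k=2$ alone give a fraction $96/\pi^4>0.985$ of $\Dt(h)$, in every dimension. If all $a_i=0$, then $K$ terms of any generalized chaos give a fraction at most $K(3/4)^{d-1}$.
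\end{example}

Indeed, $1+h_1\ge0$, so $h$ is comonotone and $Q_h(t,u)$ is the product of $1+h_1(t)$ and a function of $u$. Put $D_i=\|h_i\|^2=\frac13(1+a_i)^{-2}$. The fraction carried by $k=2$ is $\langle h_1,\sqrt2\cos(2\pi\,\cdot)\rangle^2/D_1=96/\pi^4$. On the other hand, $\Dt(h)=D_1\prod_{i\ge2}(1+D_i)$. In any generalized chaos, $\langle1+h_i,e_{i,k}\rangle^2$ equals $1$ for $k=0$, and is at most $D_i\le1$ otherwise. So $c_\ell^2\le D_1$ whenever $\ell_1\ge1$.

\subsection{A high-order interaction}

\begin{example}
Let $\mu$ be uniform on $(0,1)^d$ and $h(x)=x_1\cos(2\pi(x_2+\dots+x_d))$, so that $\Dt(h)=1/24$. Then $K$ terms of any generalized chaos give at most $K2^{2-d}\Dt(h)$. With $A=\emptyset$ and $\psi_1(u)=\sqrt2\cos(\pi u)$, the single term $k=m=1$ of \eqref{eq:main} gives $(96/\pi^4)\Dt(h)$. Moreover, $\hat R(h)$ estimates $\Dt(h)$ with root mean square error at most $26/\sqrt n$, for every $d$.
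\end{example}

For a real function $e$ of unit norm, Bessel's inequality gives $|\int_0^1\exp(2\pi\mathrm ix)e(x)dx|^2\le1/2$. Hence $c_\ell^2\le2^{1-d}/12$ when $\ell_1\ge1$. Next, $Q_h(t,u)=-t\cos(\pi u)$, so $R(h)=1/24$. The coefficient of $Q_h$ on $2\cos(\pi t)\cos(\pi u)$ is $2/\pi^2$. Finally, Proposition~\ref{prop:est} applies with $M=2$ and $\tau^2\le1/12$.

\section{Further works}\label{sec:further}

Conditional ranks recover part of what a truncated chaos expansion discards. They recover all that can be certified from the joint law of the input, the residual and its partial derivative. The bound can still vanish for an influential input, as it does for $\cos(2\pi(x_1+x_2+x_3))$ with uniform inputs on $(0,1)$ and $A=A_0$. By Proposition~\ref{prop:opt}, only additional information can remedy this. It would be interesting to find the optimal bound when the law of the full gradient, or of second derivatives, is known.

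On the statistical side, we have not determined the exact minimax rate without derivatives, and the constants in Proposition~\ref{prop:est} are not optimized. Confidence intervals, unbounded outputs and tests on industrial models are left for future study.

\begin{thebibliography}{99}

\bibitem{CFG} V. Chernozhukov, I. Fern\'andez-Val and A. Galichon. Quantile and probability curves without crossing. \emph{Econometrica}, 78:1093--1125, 2010.

\bibitem{Chzhen} E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil. Fair regression with Wasserstein barycenters. In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem{GZ} Z. Gao and Q. Zhao. Counterfactual explainability and analysis of variance. arXiv:2411.01625.

\bibitem{HY} P. Hall and A. Yatchew. Nonparametric estimation when data on derivatives are available. \emph{Ann. Statist.}, 35:300--323, 2007.

\bibitem{HJR} D. Heredia, A. Joulin and O. Roustant. On one dimensional weighted Poincar\'e inequalities for global sensitivity analysis. arXiv:2412.04918.

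\bibitem{HS} T. Homma and A. Saltelli. Importance measures in global sensitivity analysis of nonlinear models. \emph{Reliab. Eng. Syst. Saf.}, 52:1--17, 1996.

\bibitem{Hong} L. J. Hong. Estimating quantile sensitivities. \emph{Oper. Res.}, 57:118--130, 2009.

\bibitem{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{Lamboni} M. Lamboni. Weak derivative-based expansion of functions: ANOVA and some inequalities. \emph{Math. Comput. Simulation}, 194:691--718, 2022.

\bibitem{LLR} T. Le Gouic, J.-M. Loubes and P. Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720.

\bibitem{Lehmann} E. L. Lehmann. Some concepts of dependence. \emph{Ann. Math. Statist.}, 37:1137--1153, 1966.

\bibitem{LSCZ} H. Lei, J. Shi, H. Cao and Q. Zhao. Heritability: a counterfactual perspective. arXiv:2605.24123.

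\bibitem{LRGIMS} N. L\"uthen, O. Roustant, F. Gamboa, B. Iooss, S. Marelli and B. Sudret. Global sensitivity analysis using derivative-based sparse Poincar\'e chaos expansions. arXiv:2107.00394.

\bibitem{MR} J. Mossino and J.-M. Rakotoson. Isoperimetric inequalities in parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, 13:51--73, 1986.

\bibitem{RBI} O. Roustant, F. Barthe and B. Iooss. Poincar\'e inequalities on intervals -- application to sensitivity analysis. \emph{Electron. J. Stat.}, 11:3081--3119, 2017.

\bibitem{RGI} O. Roustant, F. Gamboa and B. Iooss. Sensitivity analysis and generalized chaos expansions. Lower bounds for Sobol indices. arXiv:1906.09883, whose numbering we follow. Published as: Parseval inequalities and lower bounds for variance-based sensitivity indices, \emph{Electron. J. Stat.}, 14:386--412, 2020.

\bibitem{RLHS} O. Roustant, N. L\"uthen, D. Heredia and B. Sudret. Gradient-enhanced global sensitivity analysis with Poincar\'e chaos expansions. arXiv:2510.03056.

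\bibitem{Rudin} W. Rudin. \emph{Functional Analysis}, 2nd edition. McGraw-Hill, 1991.

\bibitem{Rusch} L. R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference}, 139:3921--3927, 2009.

\bibitem{Sobol} I. M. Sobol'. Sensitivity estimates for nonlinear mathematical models. \emph{Math. Modeling Comput. Experiment}, 1:407--414, 1993.

\bibitem{Sudret} B. Sudret. Global sensitivity analysis using polynomial chaos expansions. \emph{Reliab. Eng. Syst. Saf.}, 93:964--979, 2008.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\end{document}
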